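# State-Based Classical Shadows Beyond the Birthday Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

State-based classical shadows (Brakerski, Magrafta and Solomon, 2025) are produced by Bell-measuring an unknown $n$-qubit state against an auxiliary state from an approximate $3$-design or pseudo-design. The known sample complexity contains a term $4^n\epsilon$, where $\epsilon$ is the additive error or distinguishing advantage. We determine how far this term can be reduced by allowing arbitrary post-processing and assuming indistinguishability for $t\ge3$ copies.

For fidelity estimation at a fixed small error, the worst-case number of snapshots over additive $\epsilon$-approximate $t$-designs is
$$\Theta\left(1+4^n\epsilon/t^3\right).$$
This holds whenever $t\le c\,2^{2n/3}$ and $\epsilon\le c\min(1,t^2/2^n)$, for a small constant $c$ depending on the error. At the birthday bound $\epsilon=2t^2/2^n$ the task can be impossible. In particular, a small constant design error guarantees constant sample complexity exactly when $t=\Omega(2^{2n/3})$.

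In an explicit parameter range, our bounds are also tight in the Frobenius norm of the observable, the accuracy and the confidence. The upper bound extends to pseudo-designs for efficient observables. Its estimator depends on the ensemble and is not claimed to be efficient.

Finally, the Pauli twirl built into the scheme turns every $3$-pseudo-design against linear-size circuits with quantum advice into a *statistical* design with relative error $O(4^n\epsilon)$. The known computational guarantee for fidelities therefore holds, up to constants, for target states of any complexity.

## 1 Introduction

A classical shadow is a measurement record from which one can estimate properties of a quantum state that are chosen after the measurement. Huang, Kueng and Preskill [HKP20] showed that $O(\mathrm{Tr}(O^2)/\gamma^2)$ measurements drawn from an exact $3$-design suffice to estimate an observable $O$ to accuracy $\gamma$. For the fidelity with a pure state, this number does not depend on the number of qubits. Schuster, Haferkamp and Huang [SHH25] extended the analysis to designs with small relative error.

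Brakerski, Magrafta and Solomon [BMS25] moved all of the randomness into an auxiliary state $\zeta$, which is measured together with the input in the Bell basis. This let them use the notion of closeness that is standard in cryptography. Suppose that three copies of $\zeta$ cannot be told from three copies of a Haar random state with advantage above $\epsilon$. For $\|O\|_\infty\le1$, their estimator then has bias $O(2^n\epsilon)$ and uses
$$O\left(\frac{\mathrm{Tr}(O^2)+4^n\epsilon}{\gamma^2}\right)$$
snapshots. If $O$ is efficiently measurable, only efficient distinguishers need to be fooled.

An advantage of $4^{-n}$ is a severe requirement. Random phase states reach only the birthday bound $O(t^2/2^n)$ for $t$ copies [JLS18], which leads [BMS25] to point to scalable constructions [BS20].

There are two reasons to hope for an improvement. The term $4^n\epsilon$ bounds the variance of one particular estimator, so it might come from rare outliers that a better estimator would discard. Also, pseudorandom states are secure for many copies, and the analysis uses only three. We show that the first idea gains nothing in the worst case, and that the two together gain exactly a factor of order $t^3$.

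### 1.1 Our Results: A Tight Trade-off Between Copies and Advantage

Consider fidelity estimation at a fixed small error, and let $3\le t\le c\,2^{2n/3}$. The table gives the number of snapshots needed by the best estimator for the worst additive $\epsilon$-approximate $t$-design.

| Error for $t$ copies | Snapshots |
|---|---|
| $\epsilon\le t^3/4^n$ | $\Theta(1)$ |
| $t^3/4^n\le\epsilon\le c\min(1,t^2/2^n)$ | $\Theta(4^n\epsilon/t^3)$ |
| $\epsilon\ge 2t^2/2^n$ | $\infty$ |

The last row follows from known properties of phase states. Our contribution is the upper and lower bounds behind the first two rows. Theorem 3.3 gives their form for general observables.

Thus the security level that guarantees optimal shadows is $t^3/2^{2n}$, which cryptographers would call $2n/3$-bit security. For polynomial $t$, the requirement of [BMS25] can be relaxed only by a polynomial factor. For $t$ of order $2^{2n/3}$, a small constant advantage suffices.

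**The lower bound.** We use random-phase states whose amplitudes take two magnitudes. About a $1/L^2$ fraction of the coordinates are heavy, and they carry about $1/L$ of the mass. The levels are chosen to match two moments of the exponential distribution. This makes the ensemble $O(Lt^3/4^n)$-close to Haar, for all $t$ at once. However, a snapshot helps to distinguish two computational basis states only when it involves a heavy coordinate. Every estimator therefore needs $\Omega(L)$ snapshots.

**The upper bound.** We extend the distinguishers of [BMS25], which take the input state as advice and simulate one snapshot. Ours simulate a list of about $t/3$ snapshots. They then test each remaining copy against the *whole list* in one measurement. This is possible because random Pauli conjugates of a low-trace observable have a sum of bounded norm.

A collision between two copies on one list entry detects the variance, and there are order $t^3$ chances for such a collision. A second test detects the signal. Together they show that inputs with different expectation values have well-separated snapshot distributions, and convex duality turns this separation into an estimator.

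**The Computational Setting.** Our distinguishers have polynomial-size implementations, so the upper bound also holds for pseudo-designs and efficient observables.

For three copies we show more. The generic conversion from additive to relative error loses a factor of order $8^n$ [BMS25, Appendix A]. After the Pauli twirl that the Bell measurement applies, the loss is only $O(4^n)$, and it is enough to fool linear-size circuits with quantum advice. So when $\epsilon\ll4^{-n}$, the measurement performed with a pseudo-design is already a statistical relative design.

**Related Work.** The closest upper bounds are Theorems 3.2 and 3.3 of [BMS25]. We know of two related lower bounds. Cho, Oh and Kim [COK26] construct unitary $3$-designs, with any relative error above $14/2^n$, for which no estimator with relative bias below one attains the Frobenius-norm variance bound. Yang, Chen and Zhu [YCZ26] bound the shadow norm of the canonical estimator from below in terms of the number of measurement outcomes. Neither result gives the sample complexity as a function of the additive error or of $t$. Our lower bound holds for every estimator, uses a rank-one observable, and applies down to error $O(4^{-n})$.

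Several ideas are borrowed. Heavy and light coordinates, moment matching, collision statistics and the exponent $2/3$ come from classical closeness testing [BFR+13, Val11]. The duality step is due to Juditsky and Nemirovski [JN09], and was applied to fidelity estimation in [SRS+24]. The three-register Clifford circuit in Appendix A appears in work on quantum convolution [BGJ23].

**Other Future Directions.** We do not know whether an efficient estimator attains our upper bound. We also leave open the trade-off outside the range of Theorem 3.1, in particular for observables with $\mathrm{Tr}(O^2)\ge2^{n/2}$.

## 2 Preliminaries

### 2.1 Notation

Throughout, $n\ge4$ and $d=2^n$. We write $A\lesssim B$ or $A=O(B)$ when the implied constant is absolute, except in asymptotic statements where the accuracy and confidence are fixed. A star denotes entrywise complex conjugation.

For $w=(x,z)\in\{0,1\}^{2n}$, let $W_w=X^xZ^z$ and $|\zeta_w\rangle=W_w|\zeta\rangle$. Every matrix $A$ satisfies
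$$\sum_wW_w^\dagger AW_w=d\,\mathrm{Tr}(A)\,I.\tag{1}$$
The traceless part of $A$ is $A_0=A-\mathrm{Tr}(A)I/d$. The squared Hellinger distance is $H^2(P,P')=\frac12\sum(\sqrt P-\sqrt{P'})^2$.

### 2.2 Haar Measure

Let $\mu$ be the Haar measure on pure states. Its $t$-th moment is the normalized projector onto the symmetric subspace. Consequently, for a state $\tau$ and a Hermitian $Q$,
$$\mathbb E_{\phi\gets\mu}\big[d\langle\phi|\tau|\phi\rangle\langle\phi|Q|\phi\rangle\big]=\frac{\mathrm{Tr}(Q)+\mathrm{Tr}(Q\tau)}{d+1},\tag{2}$$
$$\mathbb E_{\phi\gets\mu}\big[d\langle\phi|\tau|\phi\rangle\langle\phi|Q_0|\phi\rangle^2\big]=\frac{\mathrm{Tr}(Q_0^2)+2\mathrm{Tr}(\tau Q_0^2)}{(d+1)(d+2)}\le\frac{3\mathrm{Tr}(Q_0^2)}{(d+1)^2}.\tag{3}$$
Also $\mathbb E_\mu(d\langle\phi|\tau|\phi\rangle)^j\le j!$. This is immediate for pure $\tau$ and follows in general by convexity.

### 2.3 Observables

For $B\ge1$, let $\mathcal O_B$ be the set of Hermitian $O$ with $\|O\|_\infty\le1$ and $\mathrm{Tr}(O^2)\le B$. An observable has *complexity* $s$ if a circuit of size $s$ measures it and outputs the eigenvalue in binary. We fix a universal gate set that contains the Clifford generators and the Toffoli gate, and is closed under inversion and complex conjugation.

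### 2.4 Approximate State Designs

An *ensemble* $\mathcal S$ is a distribution over finitely many keys, each specifying a pure state. We identify a key with its state $\zeta$, and write $M_t(\mathcal S)=\mathbb E_{\zeta\gets\mathcal S}|\zeta\rangle\langle\zeta|^{\otimes t}$.

**Definition 2.1.** The ensemble $\mathcal S$ is

- an *additive $\epsilon$-approximate $t$-design* if $\|M_t(\mathcal S)-M_t(\mu)\|_1\le\epsilon$;
- a *relative $\epsilon$-approximate $t$-design* if $(1-\epsilon)M_t(\mu)\preceq M_t(\mathcal S)\preceq(1+\epsilon)M_t(\mu)$;
- a *$(T,\epsilon)$ $t$-pseudo-design* if no circuit of size $T$ with quantum advice distinguishes $M_t(\mathcal S)$ from $M_t(\mu)$ with advantage above $\epsilon$.

These are the notions of [BMS25], except that we do not require an efficient generator (see Remark 2).

### 2.5 Probabilistic Tools

We use three standard inequalities.

- **Matrix Chernoff** [Tro12, Theorem 1.1]. Let $0\preceq A_i\preceq I$ be independent $d\times d$ matrices with $\|\sum_i\mathbb EA_i\|_\infty\le\lambda$. Then $\Pr[\|\sum_iA_i\|_\infty\ge x]\le d(e\lambda/x)^x$ for all $x>0$.
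- **Harris** [Har60]. Two increasing functions of independent bits have nonnegative covariance.
- **Bretagnolle–Huber** [Tsy09, Chapter 2]. For any test between $P^{\otimes N}$ and $P'^{\otimes N}$, the two error probabilities sum to at least $\frac12e^{-N\,\mathrm{KL}(P\|P')}$. Moreover, $\mathrm{KL}(P\|P')\le\sum(P-P')^2/P'$.

## 3 The Sample Complexity of State-Based Classical Shadows

A snapshot of $\rho$ is obtained by drawing $\zeta\gets\mathcal S$ and measuring $\rho\otimes|\zeta\rangle\langle\zeta|$ in the Bell basis. By [BMS25, Proposition 4.3], the outcome $w$ has probability
$$p_\rho(w\mid\zeta)=\frac1d\langle\zeta_w|\rho^*|\zeta_w\rangle.\tag{4}$$
Let $P_\rho$ be the distribution of the full record $(\zeta,w)$.

Let $N_{\mathcal S}(O;\gamma,\delta)$ be the least $N$ for which some function of $N$ independent records is within $\gamma$ of $\mathrm{Tr}(O\rho)$ with probability at least $1-\delta$, for every $\rho$. The function may depend on $\mathcal S$ and $O$, and its running time is unrestricted.

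**Theorem 3.1 (Many-Copy Guarantees).** *There are absolute constants $c,C>0$ with the following property. Let $B\ge1$ and $\gamma,\delta\in(0,1)$, put $D=\gamma^3d/B^2$, and suppose that*
$$3\le t\le cD^{2/3},\qquad\epsilon\le c\gamma\,\frac{\min(t^2,D)}{d}.\tag{5}$$
*Let $O\in\mathcal O_B$, and assume one of the following.*

1. *$\mathcal S$ is an additive $\epsilon$-approximate $t$-design.*
2. *$O$ has complexity $s$, and $\mathcal S$ is a $(T,\epsilon)$ $t$-pseudo-design, where $T$ is a suitable fixed polynomial in $n,t,s$ and $B/\gamma$.*

*Then*
$$N_{\mathcal S}(O;\gamma,\delta)\le C\left(B+\frac{\epsilon d^2}{t^3}\right)\frac{\ln(2/\delta)}{\gamma^2}.$$

**Theorem 3.2 (Two-Level States).** *For every $L\ge2$ there is an ensemble $\mathcal S_L$ that is an additive $(3000Lt^3/d^2)$-approximate $t$-design for all $t\ge1$, and that satisfies*
$$N_{\mathcal S_L}\big(|0^n\rangle\langle0^n|;\gamma,\delta\big)\ge\frac{L\ln(1/(4\delta))}{384\gamma^2}\qquad\text{for all }\gamma,\delta\in(0,1/8].$$

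**Theorem 3.3 (Tight Trade-off).** *Let $\gamma,\delta\in(0,1/8]$. Let $N$ be the supremum of $N_{\mathcal S}(O;\gamma,\delta)$ over all $O\in\mathcal O_B$ and all additive $\epsilon$-approximate $t$-designs $\mathcal S$. Under (5),*
$$N=\Theta\left(\left(B+\frac{4^n\epsilon}{t^3}\right)\frac{\ln(1/\delta)}{\gamma^2}\right).$$
*If instead $\epsilon\ge2t^2/2^n$, then $N=\infty$.*

**Corollary 3.4 (Threshold for Fidelities).** *Fix $\gamma,\delta\in(0,1/8]$, and let $t=t(n)\ge3$ and $\epsilon=\epsilon(n)\le c\gamma^4$. The worst-case number of snapshots for pure-state fidelity estimation with an additive $\epsilon$-approximate $t$-design is $O(1)$ as $n\to\infty$ if and only if $\epsilon=O(t^3/4^n)$.*

The last theorem concerns the original estimator $\hat\rho=(d+1)|\zeta_w^*\rangle\langle\zeta_w^*|-I$ of [BMS25]. Let $\overline{\mathcal S}$ be the ensemble of $|\zeta_w\rangle$ for $\zeta\gets\mathcal S$ and a uniform $w$. By (4), $\hat\rho$ has the same distribution under $\mathcal S$ and under $\overline{\mathcal S}$.

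**Theorem 3.5 (Pseudo-Designs Are Statistical After Twirling).** *There is an absolute constant $C'$ such that, for every $(C'n,\epsilon)$ $3$-pseudo-design $\mathcal S$, the ensemble $\overline{\mathcal S}$ is a relative $\frac13(d+1)(d+2)\epsilon$-approximate $3$-design. Moreover, for every $\rho$ and every observable $O$, of any complexity,*
$$\big|\mathbb E\,\mathrm{Tr}(O\hat\rho)-\mathrm{Tr}(O\rho)\big|\le2(d+1)\epsilon\|O_0\|_2,$$
$$\mathrm{Var}[\mathrm{Tr}(O\hat\rho)]\le3\mathrm{Tr}(O_0^2)+2(d+1)^2\epsilon\|O_0\|_1^2.$$

Theorems 3.1–3.3 and Corollary 3.4 are proved in Section 4, and Theorem 3.5 in Appendix A.

**Remark 1 (Why the Estimator Changes).** Mix an exact $t$-design with weight $\epsilon/2$ on $|0^n\rangle$. The result is an additive $\epsilon$-approximate $t$-design. For $O=\rho=|0^n\rangle\langle0^n|$, the estimate $\mathrm{Tr}(O\hat\rho)$ has bias $\epsilon(d-1)/2$, however large $t$ is. So Theorem 3.1 cannot follow from better moment bounds on $\hat\rho$.

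**Remark 2 (Preparing the Hard States).** For a given $t$ and an integer $L\le d$, a version of the ensemble $\mathcal S_L$ of Section 4.1 can be generated in time $\mathrm{poly}(n,t)$, to any error $2^{-O(n)}$. Sample the binomial number of heavy coordinates [FT15], and prepare the state in which they form an initial interval. Then apply an almost $t$-wise independent permutation [KNR09] and $2t$-wise independent phases.

The $t$-th moment involves the phases at only $2t$ points at a time. After the phases are averaged, it involves the permutation at only $t$ points at a time. The sample lower bound uses only the two levels and the expected heavy mass.

## 4 Analysis

We first relate sample complexity to distances between record distributions. Proposition 4.1 is an instance of the method of [JN09], and we include its proof.

**Proposition 4.1 (From Distance to Estimation).** *Suppose that $H^2(P_\rho,P_\sigma)\ge h>0$ whenever $\mathrm{Tr}(O(\rho-\sigma))=\gamma$. Then $N_{\mathcal S}(O;\gamma,\delta)\le\lceil2\ln(2/\delta)/h\rceil$.*

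**Proposition 4.2 (Two-Point Bound).** *Let $\Pi_1,\Pi_2$ be orthogonal diagonal projectors of rank $m$. For $\zeta\gets\mathcal S$ and a uniform $w$, put*
$$\xi_j=\frac dm\langle\zeta_w|\Pi_j|\zeta_w\rangle,\qquad\kappa=\mathbb E\,\frac{(\xi_1-\xi_2)^2}{\xi_1+\xi_2},$$
*with $0/0=0$. Then $N_{\mathcal S}(\Pi_1;\gamma,\delta)\ge\ln(1/(4\delta))/(64\gamma^2\kappa)$ for $\gamma,\delta\in(0,1/8]$.*

*Proof of Proposition 4.1.* Write $F(\rho)=\mathrm{Tr}(O\rho)$ and $\Delta=|F(\rho)-F(\sigma)|$. If $\Delta\ge\gamma$, apply the hypothesis to $\sigma$ and $\sigma+(\gamma/\Delta)(\rho-\sigma)$. Convexity of $H^2$ gives $H^2(P_\rho,P_\sigma)\ge h\Delta/\gamma$. Hence every pair of states satisfies $H^2(P_\rho,P_\sigma)\ge h(\Delta/\gamma-1)$.

Let $\lambda=2h/\gamma$. For a real function $f$ on the finite set of records, define
$$\Psi(f;\rho,\sigma)=\big[\ln\mathbb E_{P_\rho}e^f-\lambda F(\rho)\big]+\big[\ln\mathbb E_{P_\sigma}e^{-f}+\lambda F(\sigma)\big].$$
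Letting $f$ approach $\frac12\ln(P_\sigma/P_\rho)$ gives
$$\inf_f\Psi\le2\ln\big(1-H^2(P_\rho,P_\sigma)\big)+\lambda\Delta\le2h.$$
The function $\Psi$ is continuous, convex in $f$, and concave in $(\rho,\sigma)$, which ranges over a compact convex set. By Sion's minimax theorem [Sio58], a single $f$ satisfies $\Psi\le3h$ for all pairs.

Adding a constant to $f$ moves the two brackets in opposite directions. We may therefore assume that each bracket is at most $3h/2$ for every state. Output $\frac1{\lambda N}\sum_if(\zeta_i,w_i)$. By Markov's inequality for $e^{\pm\sum_i f}$, an error above $\gamma$ in either direction has probability at most $e^{N(3h/2-\lambda\gamma)}=e^{-Nh/2}$. ∎

*Proof of Proposition 4.2.* Let $\rho_\pm=(\frac12\pm2\gamma)\Pi_1/m+(\frac12\mp2\gamma)\Pi_2/m$. The values of $\Pi_1$ on these states differ by $4\gamma$, so an estimator gives a test with both errors at most $\delta$.

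Relative to $\zeta\gets\mathcal S$ and a uniform $w$, the record distributions have densities $(\frac12\pm2\gamma)\xi_1+(\frac12\mp2\gamma)\xi_2$. Both are at least $(\xi_1+\xi_2)/4$, and their difference is $4\gamma(\xi_1-\xi_2)$. Thus $\mathrm{KL}\le64\gamma^2\kappa$, and the Bretagnolle–Huber inequality finishes the proof. ∎

### 4.1 Two-Level States

Given positive weights $(g_y)_{y\in\{0,1\}^n}$ and phases $\omega_y$, put
$$p(y)=\frac{g_y}{\sum_{y'}g_{y'}},\qquad|\zeta\rangle=\sum_y\omega_y\sqrt{p(y)}\,|y\rangle.$$
Independent uniform phases and independent exponential weights of mean one give the Haar measure. The first three moments of these weights are $1,2,6$.

The ensemble $\mathcal S_L$ uses independent uniform $d$-th roots of unity as phases, and independent weights
$$g_y=\begin{cases}1+L&\text{with probability }1/(1+L^2)\quad\text{(heavy)},\\ 1-1/L&\text{otherwise}\quad\text{(light)}.\end{cases}$$
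Their first three moments are $1$, $2$ and $4+L-1/L$. Also $g_y\ge1/2$.

For $t<d$, averaging $|\zeta\rangle\langle\zeta|^{\otimes t}$ over either kind of phase removes all coherence between different multisets of basis strings. The resulting state is prepared by drawing a tuple from $p^{\otimes t}$ and outputting the uniform superposition of its rearrangements. Therefore, for any distribution of the weights, the resulting ensemble satisfies
$$\|M_t(\mathcal S)-M_t(\mu)\|_1\le\|\mathbb E_{\mathcal S}\,p^{\otimes t}-\mathbb E_\mu\,p^{\otimes t}\|_1.\tag{6}$$

**Lemma 4.3.** *For all $t\ge1$, $\|M_t(\mathcal S_L)-M_t(\mu)\|_1\le3000Lt^3/d^2$.*

*Proof.* The claim is trivial for $t\ge d$. Otherwise we bound (6) by Lindeberg's method, replacing the weights one at a time.

Fix a coordinate $y$ and all other weights. Let $S$ be their sum and $p'$ their normalization. As a function of $g=g_y\ge0$,
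$$p=(1-\alpha)p'+\alpha\,\mathbf 1_y,\qquad\alpha(g)=\frac g{S+g},\qquad|\alpha^{(j)}(g)|\le\frac{j!}{S^j}\quad(j\ge1).$$
The $j$-th derivative of $p^{\otimes t}$ with respect to $\alpha$ has $\ell_1$ norm at most $(2t)^j$. By the chain rule,
$$\left\|\frac{\partial^3}{\partial g^3}p^{\otimes t}\right\|_1\le\frac{8t^3+24t^2+12t}{S^3}\le\frac{44t^3}{S^3}.$$
Expand to second order at $g=0$. The quadratic polynomial has the same expectation under both laws of $g$, and their third moments sum to at most $L+10$. So one replacement changes $\mathbb E\,p^{\otimes t}$ by at most $\frac{22}3t^3(L+10)\,\mathbb ES^{-3}$.

At least $d/2$ of the other weights are of the same kind. If they are two-level, then $S\ge d/4$. If they are exponential, then $S$ dominates a Gamma variable of shape $k=d/2\ge8$, whose inverse third moment is $1/((k-1)(k-2)(k-3))$. In both cases $\mathbb ES^{-3}\le64/d^3$. Sum over the $d$ replacements and use $L+10\le6L$. ∎

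**Lemma 4.4.** *Let $\mathcal S=\mathcal S_L$, $\Pi_1=|0^n\rangle\langle0^n|$ and $\Pi_2=|1^n\rangle\langle1^n|$. Then $\kappa\le6/L$.*

*Proof.* We have
$$\kappa\le\mathbb E|\xi_1-\xi_2|=\mathbb E\sum_x|p(x)-p(x\oplus1^n)|.$$
A term vanishes if both coordinates are light, so the sum is at most twice the mass of the heavy coordinates. Since $\sum_yg_y\ge d/2$, this mass has expectation at most $2(1+L)/(1+L^2)\le3/L$. ∎

### 4.2 Additive Approximate Designs

This subsection proves the following statement in case 1 of Theorem 3.1. Section 4.3 treats case 2.

**Theorem 4.5.** *Under the hypotheses of Theorem 3.1, let $V=B+\epsilon d^2/t^3$. If $\mathrm{Tr}(O(\rho-\sigma))=\gamma$, then $H^2(P_\rho,P_\sigma)\gtrsim\gamma^2/V$.*

**Setup.** Deleting the eigenvalues of $O$ of magnitude at most $\gamma/4$ changes $\mathrm{Tr}(O(\rho-\sigma))$ by at most $\gamma/2$. Take the positive or the negative part of what remains, and exchange $\rho$ and $\sigma$ if necessary. This gives an operator $Q$ with
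$$0\preceq Q\preceq I,\qquad\mathrm{Tr}(Q^2)\le B,\qquad r:=\mathrm{Tr}(Q)\le R:=\frac{4B}\gamma,\qquad\mathrm{Tr}(Q(\rho-\sigma))\ge\frac\gamma4.$$
Define
$$Q_w=W_w^\dagger Q^*W_w,\qquad a(w)=\langle\zeta|Q_w|\zeta\rangle,\qquad b=r/d,\qquad u=\lfloor t/3\rfloor\ge t/5,$$
$$\theta=\epsilon+d^{-2},\qquad\eta=\epsilon+t^3R^2/d^2.$$
Note that $\theta\lesssim u^3V/d^2\le\eta$.

We assume $c\le1/2$, and no implied constant below depends on $c$. Condition (5) gives $D\ge1$ and $t^3/D\le c\min(t^2,D)$. Since $R^2/d=16\gamma/D$, it also gives
$$ur\le d^{2/3},\qquad ub\le\frac12,\qquad\eta\le17c\gamma\,\frac{\min(t^2,D)}d.\tag{7}$$

Let $\tau\in\{\rho,\sigma\}$. If $\zeta\gets\mu$ and $w\gets p_\tau(\cdot\mid\zeta)$, then $\zeta_w$ has density $d\langle\phi|\tau^*|\phi\rangle$ with respect to $\mu$. By (2) and (3),
$$\mathbb E_\mu\,a=\frac{r+\mathrm{Tr}(Q\tau)}{d+1},\qquad\mathbb E_\mu(a-b)^2\le\frac{3B}{d^2},\qquad\mathbb E_\mu(a+b)^2\lesssim\frac{R^2}{d^2}.\tag{8}$$

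**The distinguishers.** Each distinguisher first Bell-measures $m\le u$ copies of $\zeta$ against advice copies of $\tau$. This gives a *list* $w_1,\dots,w_m$ whose entries, given $\zeta$, are independent with law $p_\tau(\cdot\mid\zeta)$. Put $A=\sum_iQ_{w_i}$, and call the list *admissible* if $\|A\|_\infty\le32$.

For an admissible list, the operators
$$E_{i,+}=\frac{Q_{w_i}}{64},\qquad E_{i,-}=\frac{bI}{64},\qquad E_\perp=I-\sum_i(E_{i,+}+E_{i,-})$$
form a measurement on one copy of $\zeta$. We call it the *list measurement*. An outcome other than $\perp$ consists of an index and a sign.

> **Collision test.** Take $m=u$. Apply the list measurement to two further groups of $u$ copies. An index *fires* if it occurs in both groups. If no index fires, output $0$. Otherwise take the least index that fires, and output the product of the signs of its first occurrences in the two groups.
>
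> **Hit test.** Take $m=v$, where $v\le u$ is chosen below. Apply the list measurement to $v$ further copies. Output $1$ if some outcome has sign $+$, and $0$ otherwise.

Both tests use at most $t$ copies, and we define their output to be $0$ on inadmissible lists. The next lemma is the only place where we use the hypothesis on $\mathcal S$.

**Lemma 4.6 (Transfer).** *Under both $\mathcal S$ and $\mu$, the list is inadmissible with probability $O(\theta)$. The probability of each output of each test differs by $O(\theta)$ between $\mathcal S$ and $\mu$.*

*Proof.* Let $\xi_w=d\langle\zeta_w|\tau^*|\zeta_w\rangle$. By (1) and (4), $\mathbb E[A\mid\zeta]\preceq(ur/d)\max_w\xi_w\cdot I$. Apply the matrix Chernoff bound given $\zeta$, and bound the maximum by a sum over the $d^2$ values of $w$. Using (7),
$$\Pr_\mu\big[\|A\|_\infty\ge16\big]\le d\left(\frac{e\,ur}{16d}\right)^{16}d^2\cdot16!\le11\,d^{3-16/3}\le11\,d^{-2}.\tag{9}$$
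Each event in the lemma is the outcome of a measurement on at most $t$ copies. Its probabilities under $\mathcal S$ and $\mu$ therefore differ by at most $\epsilon$. ∎

Call a record $(\zeta,w)$ *large* if $a(w)>1/u$, and *small* otherwise.

**Lemma 4.7 (Variance Bound).** *There is a set $G$ of keys with $\Pr_{\mathcal S}[\zeta\notin G]\lesssim\eta$ such that, for both $\tau=\rho$ and $\tau=\sigma$,*
$$\mathbb E_{P_\tau}\big[\mathbf 1_G\mathbf 1_{\rm small}\,(a-b)^2\big]\lesssim\frac V{d^2},\qquad\mathbb E_{P_\tau}\big[\mathbf 1_G\mathbf 1_{\rm large}\big]\lesssim\frac\eta u.$$

*Proof.* Fix $\tau$, and let $Y$ be the output of the collision test. Define the following functions of a record:
$$q=\frac{a+b}{64},\qquad\beta=\frac{a-b}{a+b},\qquad\pi=1-(1-q)^u.$$
We have $\frac12\min(1,uq)\le\pi\le uq$. A subscript $i$ denotes evaluation at $w_i$.

Condition on $\zeta$ and an admissible list. Index $i$ fires with probability $\pi_i^2$. Let $F_i$ be the probability that it is the least index to fire. Given all the indices, the signs are independent, and a sign attached to $i$ has mean $\beta_i$. The conditional means of $Y$ and $|Y|$ are therefore $\sum_i\beta_i^2F_i$ and $\sum_iF_i$. We claim that
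$$J_i:=\pi_i^2\Big(1-\sum_{j<i}\pi_j^2\Big)_+\le F_i\le\pi_i^2.\tag{10}$$

The upper bound is clear. For the lower bound, generate each outcome from a bit that says whether its index is $i$, and an independent fallback outcome conditioned on not having index $i$. The event that $i$ fires is increasing in these bits. So is the conditional probability that no $j<i$ fires. Harris's inequality and a union bound give (10).

The quantities $J_i$ are defined for every list. They satisfy $\sum_iJ_i\le2$, because $J_i$ vanishes once the preceding sum reaches $1$. Hence Lemma 4.6, (10) and (8) give
$$\mathbb E_{\mathcal S}\sum_i\beta_i^2J_i\le\mathbb E_\mu Y+O(\theta)\le u^3\,\mathbb E_\mu[\beta^2q^2]+O(\theta)\lesssim\frac{u^3V}{d^2},\tag{11}$$
$$\mathbb E_{\mathcal S}\sum_iJ_i\le\mathbb E_\mu|Y|+O(\theta)\le u^3\,\mathbb E_\mu[q^2]+O(\theta)\lesssim\eta.\tag{12}$$

Let $\nu=u\,\mathbb E[\pi^2\mid\zeta]$ and $G_\tau=\{\zeta:\nu\le1/2\}$. For $\zeta\notin G_\tau$, independence of the list entries and Jensen's inequality give
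$$\mathbb E\Big[\sum_iJ_i\,\Big|\,\zeta\Big]\ge\sum_{i=1}^u\frac\nu u\Big(1-\frac{(i-1)\nu}u\Big)_+\ge\int_0^\nu(1-x)_+\,dx\ge\frac38.$$
So (12) implies $\Pr[\zeta\notin G_\tau]\lesssim\eta$.

For $\zeta\in G_\tau$, the same reasoning gives $\mathbb E[\sum_i\beta_i^2J_i\mid\zeta]\ge\frac u2\mathbb E[\beta^2\pi^2\mid\zeta]$. So (11) implies
$$\mathbb E_{P_\tau}\big[\mathbf 1_{G_\tau}\beta^2\pi^2\big]\lesssim u^2V/d^2\le\eta/u.$$
On a small record, $uq\le1$, and hence $\beta^2\pi^2\ge u^2(a-b)^2/128^2$. On a large record, $b\le a/2$ by (7), and hence $\beta\ge1/3$ and $\pi\ge1/128$. The lemma follows with $G=G_\rho\cap G_\sigma$. ∎

The set $G$ depends on $\rho$ and $\sigma$. This causes no difficulty, since we use it only to bound the distance between $P_\rho$ and $P_\sigma$.

*Proof of Theorem 4.5.* Let $\Phi(y)=1-(1-y)_+^v$ for $y\ge0$. This function takes values in $[0,1]$, is $v$-Lipschitz, and satisfies $vy-v^2y^2/2\le\Phi(y)\le vy$. On an admissible list, the hit test accepts with probability $\Phi(y)$, where $y=\frac1{64}\sum_{i\le v}a(w_i)$. Let $\varphi_\tau(\zeta)$ be the mean of $\Phi(y)$ over all lists drawn from $p_\tau(\cdot\mid\zeta)$.

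*Step 1: the hit test separates $\rho$ from $\sigma$.* By (8) and Cauchy–Schwarz, $\mathbb E_\mu y^2\lesssim v^2R^2/d^2$. Therefore
$$\mathbb E_\mu[\varphi_\rho-\varphi_\sigma]\ge\frac{\gamma v^2}{256(d+1)}-O\left(\frac{v^4R^2}{d^2}\right).$$
The error term is $O\big((v^2/D)\cdot\gamma v^2/d\big)$. Choose $v=\min(u,\lfloor\sqrt{c_1D}\rfloor)$, with an absolute constant $c_1\le1$ small enough that the right side is at least $\gamma v^2/(500d)$.

Since $D\ge(3/c)^{3/2}$, a small $c$ ensures $c_1D\ge1$. Then $v^2\ge(c_1/25)\min(t^2,D)$, and (7) gives
$$\eta\le425\,(c/c_1)\,\gamma v^2/d.\tag{13}$$
Pass to $\mathcal S$ by Lemma 4.6, and discard the keys outside $G$. We obtain
$$\mathbb E_{\mathcal S}\big[\mathbf 1_G(\varphi_\rho-\varphi_\sigma)\big]\ge\frac{\gamma v^2}{500d}-O(\eta).\tag{14}$$

*Step 2: this separation forces a Hellinger distance.* Fix $\zeta$, and change the law of the list entries from $p_\sigma$ to $p_\rho$ one at a time. Let $y'$ be the contribution of the other entries to $y$. Since $\sum_w(p_\rho-p_\sigma)=0$, each step changes the mean of $\Phi(y)$ by
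$$\mathbb E_{y'}\sum_w\big(p_\rho(w\mid\zeta)-p_\sigma(w\mid\zeta)\big)\Big[\Phi\big(y'+\tfrac{a(w)}{64}\big)-\Phi\big(y'+\tfrac b{64}\big)\Big].$$
The bracket has magnitude at most $\min(1,v|a-b|)$. Summing over the $v$ steps bounds the left side of (14) by
$$v^2\sum_{\zeta\in G,\ (\zeta,w)\text{ small}}|P_\rho-P_\sigma|\,|a-b|\;+\;v\sum_{\zeta\in G,\ (\zeta,w)\text{ large}}(P_\rho+P_\sigma).$$

The second term is $O(v\eta/u)=O(\eta)$ by Lemma 4.7. In the first, write $|P_\rho-P_\sigma|=|\sqrt{P_\rho}-\sqrt{P_\sigma}|\,(\sqrt{P_\rho}+\sqrt{P_\sigma})$. Cauchy–Schwarz and Lemma 4.7 bound that term by $O(v^2H(P_\rho,P_\sigma)\sqrt V/d)$. Thus
$$\frac{\gamma v^2}d\lesssim\frac{v^2\sqrt V}d\,H(P_\rho,P_\sigma)+\eta.$$
By (13), a sufficiently small absolute $c$ lets us absorb $\eta$ into the left side. This gives $H(P_\rho,P_\sigma)\gtrsim\gamma/\sqrt V$. ∎

### 4.3 State Pseudo-Designs

To prove Theorem 4.5 in case 2, it remains to establish Lemma 4.6 using small circuits. Say that a unitary *encodes* $K$ if $K$ is its block between two efficiently recognizable subspaces. We use two standard procedures.

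- **Uniform singular value amplification** [GSLW19, Theorem 30 of the arXiv version]. For $\Gamma>1$, a circuit with $O(\Gamma\log(\Gamma/\iota))$ calls to the encoding and its inverse encodes $\Gamma K$ to error $\iota$, provided that $\|\Gamma K\|_\infty\le3/4$.
- **Phase estimation.** With $\mathrm{poly}(1/\Delta,\log(1/\iota))$ calls, one can measure the eigenvalue of $K^\dagger K$ to accuracy $\Delta$, with failure probability $\iota$.

**Lemma 4.8.** *Lemma 4.6 also holds in case 2 of Theorem 3.1.*

*Proof.* The operator $Q$ is a simple function of $O$. Measuring $O$ and tossing a coin whose bias depends on the eigenvalue implements the measurement $\{Q,I-Q\}$. Conjugate the gates and purify the circuit. This gives a unitary $U$ of size $\mathrm{poly}(n,s)$ and an accepting projector $\Pi$ such that $\|\Pi U(|0\rangle|\psi\rangle)\|^2=\langle\psi|Q^*|\psi\rangle$ for all $\psi$. Given the list, we can therefore encode
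$$K|\psi\rangle=\frac1{\sqrt m}\sum_i|i\rangle\otimes\Pi U\big(|0\rangle\otimes W_{w_i}|\psi\rangle\big),\qquad K^\dagger K=A/m.$$

*Admissibility.* Include copies of $Q^*/r$ in the advice. Applying $W_{w_i}^\dagger$ to one of them, for a uniform $i$, prepares the state $A/(mr)$. Measure the eigenvalue of $A$ on this state to accuracy $4$. Repeat $O(nuR)$ times, and accept if some estimate exceeds $24$.

If $\|A\|_\infty>32$, the top eigenvector has weight at least $32/(mr)$ in this state. We can thus make the test accept with probability at least $1-d^{-2}$ in that case, and with probability at most $d^{-2}$ when $\|A\|_\infty<16$. By (9) it accepts with probability $O(d^{-2})$ under $\mu$. Pseudorandomness then shows that the list is inadmissible with probability $O(\theta)$ under $\mathcal S$.

*The list measurement.* With probability $mb/64$, output $(i,-)$ for a uniform $i$. Otherwise apply an encoding of $\Gamma K$, where $\Gamma^2=m/(64-mb)$. If it succeeds, measure $i$ and output $(i,+)$. If it fails, output $\perp$. This is exactly the list measurement.

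On admissible lists, $\|\Gamma K\|_\infty^2\le32/63<9/16$, so amplification applies. If $\Gamma\le1$, a coin replaces the amplification.

Compile all circuits so that the total error on an admissible list is at most $d^{-2}$. Their size is $\mathrm{poly}(n,t,s,R)$. Inadmissible lists have probability $O(\theta)$, so the implemented tests are $O(\theta)$-close to the ideal ones under both $\mathcal S$ and $\mu$. Pseudorandomness completes the proof. ∎

### 4.4 Proof of the Main Theorems

*Proof of Theorem 3.1.* Apply Proposition 4.1 with the value $h=\Omega(\gamma^2/V)$ from Theorem 4.5. ∎

*Proof of Theorem 3.2.* Combine Lemmas 4.3 and 4.4 with Proposition 4.2. ∎

*Proof of Theorem 3.3.* The upper bound is Theorem 3.1. We prove the two terms of the lower bound separately.

The term $B$ is familiar from [HKP20], and we verify it in our model. By Carathéodory's theorem, there is an exact $t$-design with finite support. Apply Proposition 4.2 to it with $m=\lfloor B\rfloor$. This is possible because (5) implies $B\le\sqrt d$. The second Haar moment gives $\mathbb E\xi_j=1$ and $\mathrm{Var}\,\xi_j\le1/m$. By Chebyshev's inequality,
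$$\kappa\le\mathbb E(\xi_1-\xi_2)^2+\Pr[\xi_1+\xi_2<1]\le8/m.$$
Hence $N\gtrsim B\ln(1/\delta)/\gamma^2$.

For the other term, let $L=\epsilon d^2/(3000t^3)$. If $L\ge2$, use Theorem 3.2. If $L<2$, the term is $O(B)$ and is already covered.

Finally, suppose that $\epsilon\ge2t^2/d$, and take $g_y=1$ for all $y$. These are the phase states of [JLS18]. Both tuple distributions in (6) are uniform when conditioned on having no repetition, and both have a repetition with probability at most $t^2/d$. So the additive error is at most $2t^2/d$, a bound that is trivial for $t\ge d$. All computational basis states have the same record distribution under this ensemble, so $N=\infty$. ∎

*Proof of Corollary 3.4.* If $\epsilon d^2/t^3$ is unbounded, Theorem 3.2 shows that the sample complexity is unbounded.

Conversely, suppose that $\epsilon=O(t^3/d^2)$. Take $B=1$ and $t'=\min(t,\lfloor cD^{2/3}\rfloor)$. Discarding copies shows that the ensemble is an additive $\epsilon$-approximate $t'$-design. Since $\epsilon$ is bounded, we still have $\epsilon=O(t'^3/d^2)$, and this is $o(t'^2/d)$. Also $\epsilon\le c\gamma^4=c\gamma D/d$. So (5) holds for large $n$, and Theorem 3.1 gives $O(1)$ snapshots. ∎

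## Appendix A. Pseudo-Designs vs. Relative Approximate Designs

*Proof of Theorem 3.5.* On three $n$-qubit registers, let $U$ apply transversal CNOTs from register 1 to registers 2 and 3, and then from registers 2 and 3 to register 1. On each triple of qubits, $U$ maps $XXX$ to $XII$ and $ZZZ$ to $ZII$. Hence $UW_w^{\otimes3}U^\dagger=W_w\otimes I\otimes I$.

Let $\mathcal T$ be conjugation by $W_w^{\otimes3}$ for a uniform $w$. This map is self-adjoint, fixes $M_3(\mu)$, and sends $M_3(\mathcal S)$ to $M_3(\overline{\mathcal S})$. For any unit vector $\psi$ on the three registers, (1) gives
$$U\,\mathcal T(|\psi\rangle\langle\psi|)\,U^\dagger=\frac Id\otimes\tau_\psi,\qquad\tau_\psi=\mathrm{Tr}_1\big(U|\psi\rangle\langle\psi|U^\dagger\big).$$

Consider the distinguisher that applies $U$, discards register 1, and runs a swap test against the advice $\tau_\psi$. It has size $O(n)$. On input $M$, it accepts with probability $\frac12+\frac d2\langle\psi|\mathcal T(M)|\psi\rangle$. Since $\psi$ is arbitrary,
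$$\|M_3(\overline{\mathcal S})-M_3(\mu)\|_\infty\le2\epsilon/d.\tag{15}$$
Both moments are supported on the symmetric subspace, where $M_3(\mu)$ is $6/(d(d+1)(d+2))$ times the identity. This proves the relative error bound.

For the variance, (4) gives
$$\mathrm{Var}[\mathrm{Tr}(O\hat\rho)]\le\mathbb E\big[\mathrm{Tr}(O_0\hat\rho)^2\big]=d(d+1)^2\,\mathrm{Tr}\big(M_3(\overline{\mathcal S})\,\rho^*\otimes O_0^*\otimes O_0^*\big).$$
The stated bound follows from (3), (15) and Hölder's inequality.

For the bias, expand in Hermitian Pauli operators. By orthogonality of characters, the map $\rho\mapsto\mathbb E_{P_\rho}|\zeta_w^*\rangle\langle\zeta_w^*|$ multiplies a Pauli $P$ by $\lambda_P=\mathbb E\langle\zeta|P|\zeta\rangle^2$. For $P\ne I$, the Haar value is $1/(d+1)$. Measuring $P\otimes P$ on two copies is a test of size $O(n)$, so $|(d+1)\lambda_P-1|\le2(d+1)\epsilon$. Thus $\mathbb E\hat\rho-\rho$ is traceless and has Frobenius norm at most $2(d+1)\epsilon$. Cauchy–Schwarz finishes the proof. ∎

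The factor $4^n$ in the relative error is optimal up to a constant. The ensemble $\mathcal S_L$ is Pauli invariant and has additive error $O(L/d^2)$ for three copies. For $L\le d$, conditioning on $0^n$ being heavy and applying Jensen's inequality gives
$$\mathbb E\,p(0^n)^3\ge\frac{(1+L)^3}{(1+L^2)(d+L)^3}\ge\frac L{8d^3}.$$
The Haar value is at most $6/d^3$, so the relative error is at least $L/48-1$.
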